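# Coarse Galerkin Models of Burgers Equation Can Be Harder to Solve than the Fine Grid Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel and reduced order optimization methods replace a discretized state equation by a Galerkin model with fewer unknowns, in the expectation that the model is easier to solve. We show that this expectation fails in the worst case.

Consider the steady scalar Burgers equation on a square, discretized by unstabilized bilinear finite elements on a uniform grid. We prove that finding a state with inverse polynomial residual is PPAD-complete. The problem remains hard on instances with cell Reynolds number at most 7 for which the same equation, on a grid eight times finer, can be solved to $k$ bits in time polynomial in $k$ and the input size. Thus, unless all of PPAD can be solved in polynomial time, Galerkin coarsening can turn a tractable constraint into an intractable one.

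For Burgers equation on an interval we determine all Galerkin models that arise when the subspace, the viscosity and the forcing are free. They are exactly the systems with a symmetric positive definite linear part and an energy preserving quadratic part. Solving them approximately is PPAD-complete as well.

## 1 Introduction

Discretized optimal control problems have the form

$$\min f(y,u)\quad\text{s.t.}\quad c(y,u)=0, \tag{1.1}$$

with state $y$ and control $u$. When $y$ has many components, one often works with a smaller model of the constraint. Given a prolongation matrix $P$, the Galerkin model is

$$m^c(\hat y,u)=P^Tc(P\hat y,u). \tag{1.2}$$

Wang [18] builds a trust region SQP method around such models and applies it to Burgers equation, with $P$ the prolongation from a coarse grid. The motivation is that a model with fewer unknowns is easier to solve. The experiments in [18, Sec. 4.5] indicate about the same work with and without coarsening, and better subproblem solvers and reduced bases are proposed there as next steps.

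This paper examines the motivation itself. If $c(\cdot,u)=0$ can be solved efficiently, does the same hold for (1.2)? We fix the control, absorb it into the right hand side, and give two negative answers. Both use the complexity class PPAD [12], whose complete problems include the approximation of Brouwer fixed points and are not believed to have polynomial time algorithms.

The first answer concerns coarse grids. Consider

$$-\nu\Delta y+y\,\partial_1y=r \ \text{ in } (0,1)^2,\qquad y=0 \ \text{ on the boundary}, \tag{1.3}$$

with $\nu=1/N$, and bilinear elements of widths $1/N$ and $1/(8N)$. Theorem 3.5.1 shows that solving the coarse equations to inverse polynomial residual is PPAD-complete. On the hard instances the fine equations are solved in polynomial time by a damped residual iteration. No unusual mesh or basis is involved, since the whole instance is encoded in $r$. The coarse model is even accurate: all its solutions lie within $N^{-1/2}$ of the computed fine solution.

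The second answer concerns reduced bases for the one-dimensional equation used in [18]. By Theorem 4.1, every system with a symmetric positive definite linear part and an energy preserving quadratic part is one of its Galerkin models. Projection onto a general subspace therefore preserves the energy identity and no other structure.

These are worst case results for unstabilized Galerkin models at inverse polynomial tolerance. They do not contradict the convergence theory in [18], which does not require the model constraint to be solved at a fixed control. They apply to any method that does require this, such as a reduced space method on the coarse level.

The main proof starts from a sawtooth state with cell Reynolds number 6. At this state every second horizontal coupling of the coarse Jacobian vanishes. Small changes of the sawtooth then give these couplings arbitrary values, and we use this freedom to build a planar circuit. An energy estimate shows that *every* approximate solution solves the circuit.

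Section 2 reviews related work. Section 3 treats coarse grids, and Section 4 treats reduced bases.

## 2 Existing Work

Coarse and reduced models are central to nonlinear multigrid [1], recursive trust region methods [7], adaptive multilevel SQP methods [19] and trust region reduced basis methods [8]. The convergence theories for these methods either take a solver for the model as given or ask only for local progress on it.

It is classical that central discretizations lose uniqueness at large cell Reynolds numbers. Kellogg, Shubin and Stephens [9] and Stephens and Shubin [14] study this for steady flow problems, including Burgers equation. Schreiber and Keller [13] exhibit spurious cavity flows. These are the closest earlier results. They show that a discretization can have extra solutions, but not that it is hard to find any one of them. To our knowledge, no such hardness result was known for a standard discretization of a scalar equation.

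Other hardness and universality results for differential equations have different sources. In [6] the right hand side is represented by a neural network. Tao [16] embeds conservative quadratic ODEs into the Euler equations on specially constructed manifolds, and [4] constructs Turing complete steady flows by deforming a metric. Theorem 4.1 is in the spirit of [16], but the equation is fixed and only the subspace and the viscosity vary.

We borrow several tools. The reduction starts from the Pure-Circuit problem [3]. Wires are crossed by a linear version of the classical planar crossover [11]. The fine grid analysis is the usual $\ell^1$ argument for monotone schemes [2], with a weight. Testing an equation with a shifted solution is the classical background method for energy estimates [10].

## 3 Complexity of Coarse Grid Models

### 3.1 Formulation of the Problem

After stretching by $N$, equation (1.3) has viscosity one on $\Omega=(0,N)^2$. For $h\in\{1,1/8\}$, let $V_h$ be the continuous piecewise bilinear functions on the grid of width $h$ that vanish on $\partial\Omega$. Define

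$$c(y)(z)=\int_\Omega\big(\nabla y\cdot\nabla z-\tfrac12y^2\,\partial_1z\big)-r(z). \tag{3.1}$$

Here $r$ is a linear functional on $V_{1/8}$, given by its rational values on the nodal basis. The Galerkin equation on $V_h$ asks for $y\in V_h$ with $c(y)(z)=0$ for all $z\in V_h$. Since $V_1\subset V_{1/8}$, the coarse equation is the model (1.2) of the fine one. The *cell Reynolds number* of $y\in V_h$ is $h\|y\|_\infty$.

**Problem COARSE.** Given $r$, and $N$ and $1/\varepsilon$ in unary, find a rational $y\in V_1$ with $|c(y)(\psi)|\le\varepsilon$ for every nodal basis function $\psi$ of $V_1$. We call such a $y$ *admissible*.

Throughout, $|\cdot|$ is the Euclidean norm and $C$ denotes absolute constants. A homogeneous quadratic map $H$ is *energy preserving* if $a\cdot H(a)=0$ for all $a$. The quadratic part of (3.1) has this property.

**Lemma 3.1.1** *Let $A$ be symmetric positive definite and $H$ energy preserving. For rational data, finding $a$ with $|Aa+H(a)-g|_\infty\le\varepsilon$ is in PPAD.*

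**Proof:** We have $H'(a)a=2H(a)$ and $H'(a)^Ta=-H(a)$. Hence

$$H(a)=\Sigma(a)a,\qquad \Sigma(a)=\tfrac13\big(H'(a)-H'(a)^T\big), \tag{3.2}$$

where $\Sigma(a)$ is skew-symmetric and linear in $a$. The map $T(a)=(A+\Sigma(a))^{-1}g$ satisfies $|T(a)|\le\|A^{-1}\||g|$, so it maps a cube of polynomial bit size into itself. It is computable in polynomial time, and its Lipschitz constant is at most exponential in the input size. For such maps, finding a point with $|a-T(a)|$ below a given tolerance is in PPAD [5, Sec. 2]. Finally, the residual equals $(A+\Sigma(a))(a-T(a))$. □

### 3.2 Small Cell Reynolds Numbers

In this subsection $c(y)$ denotes the vector of nodal residuals on $V_h$.

**Lemma 3.2.1** *i. The Galerkin equation on $V_h$ has at most one solution with $h\|y\|_\infty\le1$. If there is one, it can be computed to $k$ bits in time polynomial in $k$ and the input size.*

*ii. Let $U\in V_h$ and $\eta=N^2|c(U)|_1/(8h^2)$. If $\|U\|_\infty+\eta<1/h$, then this solution exists and lies within $\eta$ of $U$ in the maximum norm.*

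**Proof:** The Jacobian of $c$ has entries

$$J_{ij}(y)=\int\nabla\psi_j\cdot\nabla\psi_i-\int y\,\psi_j\,\partial_1\psi_i .$$

The first integral is $8/3$ for $i=j$ and $-1/3$ for each of the eight neighbors. Moreover, $\int\psi_j|\partial_1\psi_i|$ is $2h/3$ for $i=j$ and at most $h/3$ otherwise. On the box $h\|y\|_\infty\le1$ we therefore have $J_{ii}<4$ and $J_{ij}\le0$ for $i\ne j$. The last inequality also holds when $i$ is a boundary node.

Let $\pi_i$ be the value of $x_2(N-x_2)$ at node $i$. The interpolant of this function does not depend on $x_1$. So for an interior node $j$, the sum of $\pi_iJ_{ij}$ over all nodes $i$ is $2h^2$. Omitting the boundary nodes can only increase the sum.

Let $T(y)$ be the componentwise projection of $y-c(y)/4$ onto the box, and let $|y|_\pi=\sum\pi_i|y_i|$. We have $c(y)-c(y')=J\big(\frac{y+y'}2\big)(y-y')$, and $I-J/4$ has nonnegative entries. Therefore

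$$|Ty-Ty'|_\pi\le|y-y'|_\pi-\tfrac{h^2}2|y-y'|_1 . \tag{3.3}$$

Since $\pi_i\le N^2/4$, the map $T$ is a contraction with factor $1-2h^2/N^2$. Every solution in the box equals its fixed point $y_*$. Iterating $T$ with rounding proves part i.

For part ii, (3.3) gives

$$\tfrac{h^2}2|y_*-U|_1\le|TU-U|_\pi\le\tfrac{N^2}{16}|c(U)|_1 .$$

Thus $|y_*-U|_1\le\eta$. Then $y_*$ is interior to the box, and so $c(y_*)=0$. □

### 3.3 A Hard System on a Lattice

An instance of Pure-Circuit consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to two rules.

- A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

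Finding a solution is PPAD-complete [3, Thm. 2.1].

#### 3.3.1 A Planar Cubic System

**Lemma 3.3.1** *From a Pure-Circuit instance one can compute in polynomial time a directed graph of degree at most three, a polynomially bounded integer $K$, and a system*

$$a_v^3=\sum_{v'}M_{vv'}a_{v'}+\beta_v \tag{3.4}$$

*indexed by the vertices, with the following properties.*

*i. $|M_{vv'}|\le K$, $\sum_{v'}|M_{vv'}|\le3K$ and $|\beta_v|\le1$. For $v'\ne v$, $M_{vv'}$ vanishes unless $v'\to v$ is an edge.*

*ii. The vertices are points of $(2\mathbb Z)^2$ in a box of polynomial size, and the edges are distinct segments of length two. Each vertex $v$ has a neighbor $v^*$ in $\mathbb Z^2$ that is adjacent to no other vertex.*

*iii. Any vector that satisfies every equation in (3.4) within $10^{-3}$ yields a solution of the instance in polynomial time.*

**Proof:** *Step 1: gates.* Give each circuit node $o$ three variables, with equations

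$$a_{o,1}^3=F_o,\qquad a_{o,2}^3=a_{o,1},\qquad a_{o,3}^3=a_{o,2}.$$

Write $X_o=a_{o,3}$. For a NOR gate with inputs $i,i'$ set $F_o=-X_i-X_{i'}-1$. For the two outputs of a PURIFY gate with input $i$ set $F_o=X_i\pm\frac12$.

Suppose these equations hold within $1/100$. The equation of a variable of largest modulus shows that all variables are bounded by $2$. Hence $|F_o|\le5$, and three cube roots give $|X_o|\le1.07$. If $|F_o|\ge0.4$, they also give $|X_o|\ge0.9$, with the sign of $F_o$. Assign $1$ if $X_o\ge0.9$, assign $0$ if $X_o\le-0.9$, and assign $\bot$ otherwise. Both gate rules then hold.

*Step 2: layout.* Place the variables of Step 1, which we call *cubic vertices*, on a vertical line. We add *linear vertices*, each meant to equal a signed sum of its one or two predecessors.

Binary trees of copies produce one wire, running to the right, for each occurrence of a variable on a right hand side. Exchanges of adjacent wires sort the wires by the equation they enter. An exchange of wires with values $A,B$ is planar: form $A+B$ between them, copy it, and subtract $A$ on one side and $B$ on the other. One linear vertex per equation then forms the variable part of its right hand side. Nested arcs over the top return these values to the cubic vertices.

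This graph is planar and has degree at most three. Its linear vertices form an acyclic subgraph. An additive error at one linear vertex changes any later linear vertex by at most twice as much, because completed exchanges only permute wires.

A planar graph of degree at most four can be drawn in polynomial time on a grid of polynomial size, with edges as disjoint grid paths [15, 17]. Scale such a drawing by four, and insert copying vertices at all its remaining points in $(2\mathbb Z)^2$. Every vertex has an unused direction, and its neighbor in that direction serves as $v^*$. This gives part ii.

*Step 3: equations.* Let $n$ be the number of vertices. Cubic vertices keep their equations and read the variable part from their predecessor. A linear vertex whose predecessors have signed sum $s_v$ receives the equation $a_v^3=K(s_v-a_v)$. This gives part i.

Suppose all equations hold within $10^{-3}$. A variable of largest modulus is at most $2\sqrt K$. So the cubic vertices are $O(K^{1/6})$.

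We claim that each linear vertex is within $10^{-3}$ of the value that exact linear operations would compute from the cubic vertices. Proceed in topological order. If the claim holds before $v$, then $s_v=O(K^{1/6})$. Since $a_v^3$ and $a_v$ have the same sign, $|a_v|\le|s_v|+1$. Hence $|a_v-s_v|=O(K^{-1/2})$. The accumulated error at $v$ is $O(nK^{-1/2})$, which is below $10^{-3}$ for $K=Cn^2$ with $C$ large. The equations of Step 1 therefore hold within $1/100$. □

#### 3.3.2 A Quadratic Lattice System

A *site* is a pair $s=(k,j)$ of integers with $k+j$ even. Two sites are adjacent, $s\sim s'$, if both coordinates differ by exactly one. A *lattice system* on a set $\mathcal S$ of sites in $[1,m]\times[2,m]$ is a map

$$G(a)=Ba+H(a)-g,\qquad H(a)_s=\sum_{s'\in\mathcal S,\ s'\sim s}a_{s'}(a_s-a_{s'}), \tag{3.5}$$

where $B_{ss'}=0$ unless $s=s'$ or $s\sim s'$. The map $H$ is energy preserving. We call the system *confined* if there is a vector $a^0$ with

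$$Q(a):=a\cdot Ba+a^0\cdot H(a)\ge\tfrac12|a|^2\quad\text{for all }a. \tag{3.6}$$

Note that $Q$ is the quadratic part of $G(a)\cdot(a+a^0)$. The system has *size* $\kappa$ if the integer $\kappa\ge2$ bounds $m$ and the moduli of the entries of $B$, $g$ and $a^0$.

**Lemma 3.3.2** *From a Pure-Circuit instance one can compute in polynomial time a confined rational lattice system of polynomial size $\kappa$, such that any $a$ with $|G(a)|_\infty\le1/\kappa$ yields a solution of the instance.*

**Proof:** Take the graph of Lemma 3.3.1, with $n$ vertices. Use as sites its vertices, the points $v^*$, and the midpoints of its edges. The map $(i,j)\mapsto(i+j,i-j)$, followed by a translation, turns adjacency in $\mathbb Z^2$ into adjacency of sites. Each $v^*$ is adjacent only to $v$, and each midpoint only to the ends of its edge.

Call the unknowns $a_v$ at $v$, $b_v$ at $v^*$, and $d_e$ at the midpoint of $e=(v'\to v)$. Let $D=C_0nK^2$ with a large constant $C_0$. The components of $G$ are

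$$
\begin{aligned}
&Db_v+a_v(b_v-a_v),\\
&D^3d_e-Da_{v'}+a_v(d_e-a_v)+a_{v'}(d_e-a_{v'}),\\
&b_v(a_v-b_v)+\sum_{e\ni v}d_e(a_v-d_e)-D\!\!\sum_{e=(v'\to v)}\!\!M_{vv'}d_e-\frac{M_{vv}a_v+\beta_v}{D}.
\end{aligned}
$$

Let $a^0$ be $-1$ at the sites $v^*$ and zero elsewhere. Then

$$Q=\sum_v\Big(Db_v^2+a_v^2-a_vb_v-\frac{M_{vv}}Da_v^2\Big)+\sum_{e=(v'\to v)}\Big(D^3d_e^2-Dd_e(a_{v'}+M_{vv'}a_v)\Big).$$

Young's inequality gives

$$2Q\ge\sum a_v^2+D\sum b_v^2+D^3\sum d_e^2,$$

so the system is confined. Choose $\kappa\ge D^3$, also bounding $m$.

Let $|G(a)|_\infty\le1/\kappa$ and $X=\max|a_v|$. The identity $G(a)\cdot(a+a^0)=Q-D\sum b_v-g\cdot a$ gives $Q=O(nD)$. Hence $X=O(\sqrt{nD})$, and $X/D$ is small. The first two groups of equations yield

$$b_v=\frac{a_v^2}{D+a_v}+O(D^{-3}),\qquad d_e=\frac{a_{v'}}{D^2}+O\Big(\frac{1+X^2}{D^3}\Big).$$

Insert these into the third group and multiply by $D$:

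$$a_v^3\Big(\frac D{D+a_v}\Big)^2=\sum_{v'}M_{vv'}a_{v'}+\beta_v+O\Big(\frac{K(1+X^2)}D\Big).$$

At a vertex with $|a_v|=X$ this gives $X=O(\sqrt K)$. Consequently (3.4) holds within $O(K^2/D)$, which is below $10^{-3}$. □

### 3.4 Embedding a Lattice System in the Coarse Grid

Fix a confined lattice system of size $\kappa$. Set

$$\Lambda=\kappa^{C_1},\qquad w=2\Lambda^2,\qquad \ell=w^{2C_2},\qquad N=(m+3)\ell+1,$$

$$\mu=\frac{\Lambda}{w-1},\qquad \sigma=\frac1{\mu\ell^2},\qquad\theta=\ell^{-3/2},\qquad\varepsilon=\ell^{-7}.$$

The integer $C_1$ is a large absolute constant, and $C_2$ is a large integer chosen after it. We write $\operatorname{poly}(x)$ for a quantity bounded by $Cx^C$, with $C$ independent of $C_1$ and $C_2$. Note that $\mu\le1/\Lambda$, that $w$ and $\ell$ are even, and that $N$ is odd.

We use the vertical variable $\xi=x_2/\ell\in I=(0,N/\ell)$, and we put

$$\Phi(a,b)=(a^2+ab+b^2)/6 .$$

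#### 3.4.1 The Block System

We first describe an intermediate system. Its unknown is $t=(t_1,\dots,t_{2m+2})$ with $t_n\in H^1_0(I)$, and we set $t_0=t_{2m+3}=0$. Let

$$\langle t,z\rangle=\sum_n\int_It_n'z_n',$$

with norm $\|\cdot\|$. Then $\|t_n\|_\infty\le\operatorname{poly}(\kappa)\|t\|$.

Let $\varphi_j$ be the hat function with $\varphi_j(j)=1$ and support $[j-1,j+1]$. A lattice vector $a$ is represented by $Za$, where

$$(Za)_{2k}=-(Za)_{2k+1}=\sum_{j:\,(k,j)\in\mathcal S}a_{(k,j)}\varphi_j,\qquad (Za)_1=(Za)_{2m+2}=0 .$$

Hats with the same $k$ do not overlap, so $\|Za\|=2|a|$.

A *coupling* at interface $n$ and height $\xi\in\frac12\mathbb Z$, with coefficients $(\alpha,\bar\alpha)$, is the bilinear form

$$\big(\alpha\,t_n(\xi)-\bar\alpha\,t_{n+1}(\xi)\big)\big(z_n(\xi)-z_{n+1}(\xi)\big).$$

Define $S(t,z)$ as $\Lambda\langle t,z\rangle$ plus one coupling at each interface $2k$ and height $j$, for $1\le k\le m$ and $1\le j\le m+1$. Its coefficients are $\alpha=\bar\alpha=-\Lambda$ if $(k,j)\in\mathcal S$, and $\alpha=\bar\alpha=\Lambda^3$ otherwise.

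Next we represent $B$. Let $s=(k,j)$ and $s'=(k+1,j')$ be adjacent sites in $\mathcal S$. For $t=Za$ and $z=Z\tilde a$, a coupling at interface $2k+1$ and height $(j+j')/2$ equals

$$\tfrac14(\alpha a_s+\bar\alpha a_{s'})(\tilde a_s+\tilde a_{s'}).$$

A coupling with $\alpha=\bar\alpha$ at interface $2k$ and height $j$ equals $4\alpha a_s\tilde a_s$. Choose couplings of the first kind to match the off-diagonal entries of $B/72$. Then choose couplings of the second kind to match the diagonal. Their sum $\mathcal B$ has coefficients $\operatorname{poly}(\kappa)$ and satisfies $\mathcal B(Za,Z\tilde a)=\tilde a\cdot Ba/72$.

Finally, put

$$R(t)(z)=\mathcal B(t,z)+\sum_{n=0}^{2m+2}\int_I\Phi(t_n,t_{n+1})(z_n-z_{n+1})-\frac1{72}\sum_{(k,j)\in\mathcal S}g_{(k,j)}\,z_{2k}(j),$$

and let $\mathcal G(t)(z)=S(t,z)+R(t)(z)$. For $z=t$ the terms with $\Phi$ telescope to zero.

For $t=Za$ and $z=Z\tilde a$, write $A_k=(Za)_{2k}$ and $\tilde A_k=(Z\tilde a)_{2k}$, with $A_0=A_{m+1}=0$. The terms with $\Phi$ then equal

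$$\frac16\sum_{k=1}^m\int_I\big[A_{k+1}(A_k-A_{k+1})+A_{k-1}(A_k-A_{k-1})\big]\tilde A_k .$$

Since $\int\varphi_j^2\varphi_{j\pm1}=1/12$, we obtain

$$R(Za)(Z\tilde a)=G(a)\cdot\tilde a/72 . \tag{3.7}$$

Given any $t$, let $e_k=(t_{2k}-t_{2k+1})/2$. Collect the values $e_k(j)$ with $(k,j)\in\mathcal S$ in a vector $a$. Collect the other values $e_k(j)$, $1\le j\le m+1$, in a vector $\omega$. Set $\rho=t-Za$.

**Lemma 3.4.1** *With this notation,*

$$\mathcal G(t)(t+Za^0)\ge\frac{|a|^2}{300}+\frac\Lambda2\|\rho\|^2+\Lambda^3|\omega|^2-\operatorname{poly}(\kappa), \tag{3.8}$$

*and for $|\tilde a|\le1$,*

$$\big|72\,\mathcal G(t)(Z\tilde a)-G(a)\cdot\tilde a\big|\le\operatorname{poly}(\kappa)\big(\Lambda|\omega|+\|\rho\|(1+|a|+\|\rho\|)\big). \tag{3.9}$$

**Proof:** For $e\in H_0^1(I)$ we have $\int e'\varphi_j'=2e(j)-e(j-1)-e(j+1)$. If $(k,j)\in\mathcal S$, the function $(\rho_{2k}-\rho_{2k+1})/2$ vanishes at $j$, and its values at $j\pm1$ are entries of $\omega$. Hence

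$$|\langle\rho,Z\tilde a\rangle|\le4|\omega||\tilde a| .$$

The negative couplings in $S(t,Z\tilde a)$ contribute $-4\Lambda a\cdot\tilde a$, which cancels $\Lambda\langle Za,Z\tilde a\rangle$. Therefore

$$|S(t,Z\tilde a)|=\Lambda|\langle\rho,Z\tilde a\rangle|\le4\Lambda|\omega||\tilde a|. \tag{3.10}$$

In the same way,

$$S(t,t)=\Lambda\|\rho\|^2+2\Lambda\langle\rho,Za\rangle+4\Lambda^3|\omega|^2\ge\Lambda\|\rho\|^2+2\Lambda^3|\omega|^2-\frac8\Lambda|a|^2 .$$

The expression $R(t)(t+Za^0)$ is a polynomial of degree two in $t$, whose coefficients have norms $\operatorname{poly}(\kappa)$. By (3.6) and (3.7), its quadratic part is at least $|a|^2/144$ at $t=Za$. By Young's inequality,

$$R(t)(t+Za^0)\ge|a|^2/200-\operatorname{poly}(\kappa)(1+\|\rho\|^2).$$

Adding these estimates, and using (3.10) with $\tilde a=a^0$, gives (3.8) for large $C_1$. Inequality (3.9) follows from (3.7) and (3.10), since $R(t)$ is quadratic in $t$. □

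#### 3.4.2 The Coarse Grid Instance

We describe $z\in V_1$ by its *columns* $z_i(\xi)=z(i,\ell\xi)$, $0\le i\le N$. *Link* $i$ joins columns $i$ and $i+1$.

For $1\le n\le2m+2$, *block* $n$ consists of the $w$ columns $(n-1)w+2,\dots,nw+1$. For $n\le2m+1$, link $nw+1$ is *interface* $n$. All other links are called *ordinary*. We regard $Za$ as the element of $V_1$ that equals $(Za)_n$ on every column of block $n$ and vanishes on the remaining columns.

Let $\chi$ be the column that equals one at all interior grid rows. Let $\delta_\xi$ be the column supported within one grid row of $\xi$, with height $\ell$ and integral one. Summing over all couplings of $S$ and $\mathcal B$ at interface $n$, define the columns

$$\alpha_n=\sum\alpha\,\delta_\xi,\qquad\bar\alpha_n=\sum\bar\alpha\,\delta_\xi .$$

The base state $U\in V_1$ is the sawtooth

$$U_i=6(1-\theta)(-1)^i\chi,\qquad 0<i<N,$$

except at each interface $i=nw+1$, where we set

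$$U_i=-6\chi+\sigma(4\alpha_n+2\bar\alpha_n),\qquad U_{i+1}=6\chi-\sigma(2\alpha_n+4\bar\alpha_n). \tag{3.11}$$

Thus $\|U\|_\infty\le6+\operatorname{poly}(w)/\ell$.

Let $i(k)$ be the first column of block $2k$. Define the right hand side on $V_{1/8}$ by

$$r(z)=\int_\Omega\big(\nabla U\cdot\nabla z-\tfrac12U^2\partial_1z\big)+\sigma^2\ell\,\hat g(z),\qquad \hat g(z)=\frac1{72}\sum_{(k,j)\in\mathcal S}g_{(k,j)}\,z(i(k),\ell j). \tag{3.12}$$

Write $y=U+\sigma\tau$. For $\tau,z\in V_1$, exact integration in $x_1$ gives

$$
\begin{aligned}
\frac{c(y)(z)}{\sigma^2\ell}={}&\mu\iint\partial_\xi\tau\,\partial_\xi z\,dx_1d\xi-\hat g(z)\\
&+\sum_{i=0}^{N-1}\int_I\Big(\frac{p_i\tau_i-q_i\tau_{i+1}}\sigma+\Phi(\tau_i,\tau_{i+1})\Big)(z_i-z_{i+1}),
\end{aligned} \tag{3.13}
$$

where

$$p_i=1+\frac{2U_i+U_{i+1}}6,\qquad q_i=1-\frac{U_i+2U_{i+1}}6 .$$

These coefficients have the following values.

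- At interface $n$, $p_i=1-\chi+\sigma\alpha_n$ and $q_i=1-\chi+\sigma\bar\alpha_n$.
- On ordinary odd links, $p_i=q_i=1-(1-\theta)\chi\ge\theta$.
- On links $0$ and $N-1$ only $q_0$ and $p_{N-1}$ matter. Both equal $1+2(1-\theta)\chi\ge1$.
- On the other even links, $p_i=q_i=1+(1-\theta)\chi\ge1$, except next to an interface.

Next to an interface, (3.11) perturbs $p_i$ and $q_i$ by functions $u$ with

$$\|u\|_{L^2(I)}^2/\sigma\le\operatorname{poly}(w)\,(\theta^2/\sigma+\sigma\ell)\le\operatorname{poly}(w)/\ell . \tag{3.14}$$

#### 3.4.3 Properties of Admissible States

**Lemma 3.4.2** *Let $y=U+\sigma\tau$ be admissible for the data (3.12). Let $t_n$ be the average of $\tau$ over $x_1$ between the first and last columns of block $n$, and obtain $a$ from $t$ as in Lemma 3.4.1. Then*

$$|G(a)|_\infty\le1/\kappa,\qquad\|y-U\|_\infty\le\operatorname{poly}(w)/\ell^2 .$$

**Proof:** Put

$$E_1=\mu\iint|\partial_\xi\tau|^2,\qquad E_2=\frac\theta\sigma\sum_{i\text{ ordinary}}\int_I(\tau_i-\tau_{i+1})^2,\qquad E=1+E_1+E_2 .$$

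Jensen's inequality shows that $E_0:=E_1-\Lambda\|t\|^2\ge0$. Call a term *negligible* if its modulus is at most $\operatorname{poly}(w)\,\ell^{-1/8}E$.

*Step 1: replacing columns by block averages.* The one-dimensional mass matrix has eigenvalues at least $1/3$. So $\|\tau_i'\|_{L^2}^2\le3E_1/\mu$ for every $i$, and

$$\|\tau\|_\infty\le\operatorname{poly}(w)E^{1/2}. \tag{3.15}$$

For the same reason, each column varies by at most $\operatorname{poly}(w)\ell^{-1/2}E^{1/2}$ on the support of any $\delta_\xi$.

Let $i$ belong to block $n$. Since $\theta/\sigma=\mu\ell^{1/2}$, we have $\|\tau_i-t_n\|_{L^2}\le\operatorname{poly}(w)\ell^{-1/4}E^{1/2}$. The inequality $\|e\|_\infty^2\le2\|e\|_{L^2}\|e'\|_{L^2}$ on $H^1_0(I)$ then gives

$$\|\tau_i-t_n\|_\infty\le\operatorname{poly}(w)\,\ell^{-1/8}E^{1/2}.$$

Consider the interface terms of (3.13) that contain $\alpha_n$, $\bar\alpha_n$ or $\Phi$, and the term $\hat g$. Whenever these have degree at most two in $\tau$, we may replace columns by block averages, and each $\delta_\xi$ by evaluation at $\xi$, with negligible error.

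By admissibility, the left side of (3.13) is at most

$$\varepsilon N^2\|z\|_\infty/(\sigma^2\ell)\le\operatorname{poly}(w)\,\ell^{-2}\|z\|_\infty$$

in modulus. This is negligible for the test functions used below.

*Step 2: testing with $z=Z\tilde a$, where $|\tilde a|\le\operatorname{poly}(\kappa)$.* All ordinary links drop out, because $z_i=z_{i+1}$ there. The terms with $1-\chi$ drop out, because $z$ vanishes near the ends of $I$.

Inside the blocks, the first term of (3.13) is exactly $\Lambda\langle t,z\rangle$. On the interface cells, $z$ is piecewise linear in $\xi$ with kinks only at integers. These cells therefore contribute a combination of point values of the adjacent columns of $\tau$, with total weight $\mu\operatorname{poly}(\kappa)$. By Step 1,

$$|\mathcal G(t)(Z\tilde a)|\le\operatorname{poly}(\kappa)\|t\|/\Lambda+\text{negligible}. \tag{3.16}$$

*Step 3: testing with $z=\tau$.* The terms with $\Phi$ telescope to zero, and the terms with $1-\chi$ are nonnegative. On an even link next to an interface, each of the two perturbations $u$ contributes at most

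$$\frac1\sigma\|u\|_{L^2}\|\tau\|_\infty\|\tau_i-\tau_{i+1}\|_{L^2}\le\frac{\|\tau_i-\tau_{i+1}\|^2_{L^2}}{4\sigma}+\frac{\|u\|_{L^2}^2}{\sigma}\|\tau\|_\infty^2 .$$

The last term is negligible by (3.14) and (3.15). The unperturbed coefficient of such a link is at least one, and $\theta\le1/2$. So the ordinary links together contribute at least $E_2$, up to a negligible term. By Step 1,

$$E_0+E_2+\mathcal G(t)(t)\le\text{negligible}. \tag{3.17}$$

*Step 4: conclusion.* Add (3.16) with $\tilde a=a^0$ to (3.17), and apply (3.8). With

$$W=1+E_0+E_2+|a|^2+\Lambda\|\rho\|^2+\Lambda^3|\omega|^2$$

and $\|t\|\le2|a|+\|\rho\|$, we find

$$W\le\operatorname{poly}(\kappa)+\operatorname{poly}(w)\,\ell^{-1/8}E .$$

Moreover, $E=1+E_0+E_2+\Lambda\|t\|^2\le C\Lambda W$. For large $C_2$ the last term is absorbed into the left side, and $W\le\operatorname{poly}(\kappa)$.

It follows that $|a|\le\operatorname{poly}(\kappa)$, and that $\|\rho\|$ and $\Lambda|\omega|$ are at most $\operatorname{poly}(\kappa)\Lambda^{-1/2}$. Also $E\le\operatorname{poly}(w)$, so all negligible terms are below $1/\Lambda$. Now (3.9) and (3.16) give

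$$|G(a)|\le\operatorname{poly}(\kappa)\Lambda^{-1/2}\le1/\kappa$$

for large $C_1$. The bound on $y-U=\sigma\tau$ follows from (3.15). □

### 3.5 Main Complexity Result

**Theorem 3.5.1** *COARSE is PPAD-complete. It remains PPAD-hard on a family of instances with the following properties.*

*i. Every admissible coarse state has cell Reynolds number at most $7$.*

*ii. The Galerkin equation on $V_{1/8}$ has exactly one solution $y_*$ with cell Reynolds number at most $1$. It can be computed to $k$ bits in time polynomial in $k$ and the input size.*

*iii. Every admissible coarse state $y$ satisfies $\|y-y_*\|_\infty\le N^{-1/2}$.*

**Proof:** Membership follows from Lemma 3.1.1.

Given a Pure-Circuit instance, form the lattice system of Lemma 3.3.2 and then the data (3.12). These data are rational, and $N$ and $1/\varepsilon$ are polynomially bounded. So the construction takes polynomial time. From any admissible $y$, Lemma 3.4.2 produces a vector $a$ with $|G(a)|_\infty\le1/\kappa$, which yields a solution of the instance. This proves hardness.

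Part i follows from Lemma 3.4.2 and the bound on $\|U\|_\infty$.

On the fine grid, (3.12) gives $c(U)=-\sigma^2\ell\,\hat g$. Since $\hat g$ is a combination of nodal evaluations, $|c(U)|_1\le\operatorname{poly}(w)\ell^{-3}$. Thus Lemma 3.2.1 applies with $h=1/8$ and

$$\eta=8N^2|c(U)|_1\le\operatorname{poly}(w)/\ell .$$

This proves part ii.

Both $y$ and $y_*$ lie within $\operatorname{poly}(w)/\ell$ of $U$, which proves part iii for large $C_2$. □

**Remark 3.5.2** Lemma 3.2.1 also applies to the coarse grid. So this one discretization is solvable in polynomial time whenever it has a solution with cell Reynolds number at most $1$, and it is PPAD-hard when the bound is $7$.

## 4 Reduced Basis Models of Burgers Equation on an Interval

We now turn to the state equation of [18, Ch. 4],

$$-\nu y''+yy'=r\ \text{ in }(0,1),\qquad y(0)=y(1)=0. \tag{4.1}$$

It has at most one solution. Indeed, the difference $e$ of two solutions with mean $\bar y$ satisfies $-\nu e'+\bar ye=\text{const}$, and an integrating factor shows that $e=0$.

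For linearly independent $\phi_1,\dots,\phi_n\in H_0^1(0,1)$ and $y=\sum a_j\phi_j$, the Galerkin model is $Aa+H(a)=g$, where

$$A_{ij}=\nu\int_0^1\phi_i'\phi_j',\qquad H(a)_i=-\frac12\int_0^1y^2\phi_i',\qquad g_i=\int_0^1r\phi_i . \tag{4.2}$$

Here $A$ is symmetric positive definite, $H$ is energy preserving, and $g$ is arbitrary. There are no other restrictions.

**Theorem 4.1** *Let $A$ be any symmetric positive definite $n\times n$ matrix, and let $H$ be any energy preserving quadratic map on $\mathbb R^n$. There exist $\nu>0$ and linearly independent piecewise linear $\phi_1,\dots,\phi_n\in H_0^1(0,1)$ for which (4.2) gives exactly $A$ and $H$. For rational data they can be computed in polynomial time.*

*Consequently, if rational $\nu$, $g$, a tolerance and a rational piecewise linear basis are the input, then solving the Galerkin model of (4.1) to that residual tolerance is PPAD-complete.*

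**Proof:** Regard $\phi=(\phi_1,\dots,\phi_n)$ as a closed path in $\mathbb R^n$ that starts at the origin. The form $z\cdot H(a)$ in (4.2) does not depend on how the path is parametrized. It is additive when loops are concatenated. We first choose loops that produce $H$, and then add loops that correct $A$.

For $e,f\in\mathbb R^n$ write

$$[e,f]=(e\cdot a)(f\cdot z)-(f\cdot a)(e\cdot z),\qquad T(e,f)=(e\cdot a)[e,f].$$

A segment from $p$ to $q$ contributes $\Phi(p\cdot a,q\cdot a)\,(p-q)\cdot z$. Summing over its three sides, the triangle

$$0\to\frac{e+f}2\to\frac{e-f}2\to0$$

contributes $T(e,f)/12$. Since $T$ is linear in $f$, a path of triangles can produce any linear combination of such terms.

By (3.2), the prescribed form $z\cdot H(a)$ is a linear combination of the terms $a_k[e_i,e_j]$, where the $e_i$ are coordinate vectors. Set

$$T_{kij}=T(e_k+e_i,e_j)-T(e_k,e_j)-T(e_i,e_j)=a_k[e_i,e_j]+a_i[e_k,e_j].$$

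The identity $a_k[e_i,e_j]+a_i[e_j,e_k]+a_j[e_k,e_i]=0$ gives

$$3a_k[e_i,e_j]=T_{kij}-T_{kji}.$$

So $O(n^3)$ triangles produce $H$.

Traverse these triangles on $[0,\frac12]$, and let $A_1=\int_0^{1/2}\phi'\phi'^T$. Choose a rational $\nu>0$ such that $A/\nu-A_1$ is positive definite. An $LDL^T$ factorization gives

$$A/\nu-A_1=\sum_{k=1}^nd_kv_kv_k^T,\qquad d_k>0 .$$

For each $k$, append the loop $0\to\lambda_kv_k\to0$, and spend an interval of length $2\lambda_k^2/d_k$ on each leg. This loop adds $d_kv_kv_k^T$ to $\int\phi'\phi'^T$ and adds nothing to $H$. For small rational $\lambda_k>0$, all these loops fit into $[\frac12,1]$. Set $\phi=0$ on the rest.

Now (4.2) gives $A$ and $H$. The $\phi_i$ are linearly independent because $A$ is nonsingular. Every step is rational linear algebra of polynomial cost.

Applying the construction to the coarse equations of Theorem 3.5.1 proves hardness. Lemma 3.1.1 gives membership. □

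## 5 Summary and Future Work

Fewer unknowns do not guarantee an easier constraint. For the two-dimensional Burgers equation, Galerkin coarsening by a factor of eight can take a problem that is solvable in polynomial time to one that is PPAD-hard at inverse polynomial tolerance. The fine problem is tractable because of the sign pattern of its Jacobian, and Galerkin projection does not preserve that pattern. For general subspaces, even in one dimension, it preserves only the energy identity. Unless all of PPAD is tractable, a polynomial bound on the cost of solving these models must therefore use more than their dimension and the tractability of the original equation.

Several questions remain.

- The cell Reynolds number at which hardness begins is located here only between $1$ and $7$.
- Our instances have an explicit state $U$ with small residual, and the difficulty lies in reducing that residual by a further polynomial factor. We do not know whether hardness persists at a constant relative tolerance.
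- Theorem 4.1 chooses the subspace freely. It does not cover one-dimensional coarse grids, or snapshot spaces generated by a prescribed family of controls.
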